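# A Short Convergence Proof for ZOAR-ADMM on Networks That Stay Connected, with a Counterexample and a Repair

Claude

*Autonomous unpublished manuscript*

Abstract—**Cao and Lai state an $\mathcal O(1/T)$ bound for ZOAR-ADMM, a zeroth-order consensus method that deletes a link once its accumulated deviation exceeds a threshold. We show that the statement is false in full generality: a single attacker that gets disconnected can leave a permanent bias. When the network stays connected and at least one worker is honest, we give a short elementary proof of the bound, with a smaller constant. After two local changes to the algorithm, the same argument gives the bound however the network splits. Both positive results assume smooth convex losses, iterates in a compact convex set, and compromised workers that broadcast arbitrary values but still run the prescribed update and test. Examples show that the last assumption cannot be dropped.**

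## I. Introduction

The alternating direction method of multipliers (ADMM) is a standard tool for minimizing a sum of losses held by the workers of a network, and its rates are well understood when all messages are correct [1]–[3]. Corrupted messages make the problem harder. Against unrestricted Byzantine workers, exact optimization is in general impossible [4].

Several defenses have been proposed for ADMM. Li et al. [5] introduced a test that compares the accumulated deviation between two neighbors with a threshold, and stated an $\mathcal O(1/T)$ bound for the resulting method. Cao and Lai [6], [7] combined this test with link deletion and finite-difference gradients. They call the method ZOAR-ADMM, and their main result [6, Theorem 3] is a bound of the same form. Vijay et al. [8] instead reweight the links, and claim only a bounded solution under attack. All these analyses use a framework like that of [3], which tracks a primal-dual vector, built from a square root of the Laplacian, in a matrix-weighted norm.

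In this paper, we look for a simpler proof of [6, Theorem 3]. The theorem cannot be proved at full strength, because it is false. We prove the following instead, in the model of corrupted broadcasts described in Sections II and III.

- If the surviving network is connected and some worker is honest, the bound holds for the unchanged algorithm (Theorem 1).
- If the network splits, both [6, Theorem 3] and its componentwise form [6, Theorem 2] can fail (Example 1).
- If the multiplier of a deleted link is discarded and one test is added, the bound holds for every set of attackers and every pattern of deletions (Theorem 2).

The simplification comes from one observation. A multiplier is a sum of disagreements, and sums of disagreements are what the test controls. The multiplier terms can therefore be bounded by the triangle inequality, and what remains telescopes on each edge separately. We need no dual potential, matrix square root, gradient bound, concentration inequality or strong convexity, and we use no lemma of [6].

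Multipliers indexed by edges appear in [1], [2], [8], and the telescoping step is the usual one in ergodic ADMM bounds [3], [9]. Keeping state only for current links, as our repair does, is also done in ADMM for open networks [10]. The text of [6] contains no proofs, so our comparison is with the framework and intermediate results stated in [5], [6]. We have not examined the proofs in [7] or in the supplement of [5].

## II. Model

There are $n\ge2$ workers on a connected graph with edge set $\mathcal E$. Let $E=|\mathcal E|$, so that $n\le 2E$. Worker $i$ has neighbor set $\mathcal N_i$, empirical loss $f_i$ and parameter $\theta_i\in\Theta\subset\mathbb R^d$. We write

$$f(\theta)=\sum_{i=1}^n f_i(\theta_i),\qquad f(\theta^*)=\sum_{i=1}^n f_i(\theta^*).$$

Our bounds hold for every $\theta^*\in\Theta$, so they cover both the sample minimizer and the population minimizer.

**Assumption 1.** *The set $\Theta$ is convex and compact, with diameter at most $R$.*

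**Assumption 2.** *Each $f_i$ is convex on $\Theta$. Its gradient is $M$-Lipschitz on the set of points within distance $1/d$ of $\Theta$.*

The margin around $\Theta$ is there because the finite differences below evaluate $f_i$ in it. In [6], convexity and smoothness, with $M=M_f$, are taken to hold at each worker with probability at least $1-\delta/3$. With independent data, they hold at all workers with probability at least $(1-\delta)^n$. Our arguments are deterministic on this event.

At time $k$, worker $i$ broadcasts a vector $z_i^k$. An honest worker has $z_i^k=\theta_i^k$. For a compromised worker, $z_i^k$ is arbitrary and may depend on the entire state of the network.

The signless and signed Laplacians $L_+$ and $L_-$ of a graph are defined by $\langle w,L_\pm w\rangle=\sum_{\{i,j\}}(w_i\pm w_j)^2$, summed over its edges. As in [6], $\sigma_{\max}$ is the largest eigenvalue and $\sigma_{\min}$ is the smallest nonzero one. If the graph has an edge, then

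$$\sigma_{\max}(L_+)\ge2,\qquad \sigma_{\max}(L_+)\ge\sigma_{\min}(L_-).\tag{1}$$

For the first inequality, take $w$ to be the indicator of the two ends of an edge. The second follows from $(w_i-w_j)^2\le(|w_i|+|w_j|)^2$.

## III. Algorithm

We write ZOAR-ADMM edge by edge. As in the analysis of [6], the initial point is $\theta^0=0$, and $c>0$ is the penalty parameter. For a sequence of vectors $x$, define the seminorm

$$|x|_k=\sum_{t=0}^{k-1}\|x^t\|.$$

Iteration $k\ge1$ has three steps.

*Test.* The surviving edge set $\mathcal E^k$ consists of those $\{i,j\}\in\mathcal E$ for which

$$|\theta_i-z_j|_k\le U\quad\text{and}\quad|\theta_j-z_i|_k\le U.\tag{2}$$

These sets decrease with $k$. We denote their neighbor sets by $\mathcal N_i^k$ and their Laplacians by $L_\pm^k$, with $\mathcal E^0=\mathcal E$.

*Dual update.* Starting from $\lambda_{ij}^0=0$, set

$$\lambda_{ij}^k=\begin{cases}\lambda_{ij}^{k-1}+z_i^{k-1}-z_j^{k-1},&\{i,j\}\in\mathcal E^k,\\ \lambda_{ij}^{k-1},&\text{otherwise}.\end{cases}\tag{3}$$

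Thus $\lambda_{ji}^k=-\lambda_{ij}^k$. The dual variable $\alpha_i$ of [6] is $c\sum_{j\in\mathcal N_i}\lambda_{ij}$.

*Primal update.* Let $u_k=1/(dk^2)$, let $v_1,\dots,v_d$ be the standard basis, and put

$$g_i^k=\sum_{l=1}^d\frac{f_i(\theta_i^k+u_kv_l)-f_i(\theta_i^k-u_kv_l)}{2u_k}\,v_l .$$

Worker $i$ chooses $\theta_i^k\in\Theta$ such that, for all $\vartheta\in\Theta$,

$$\Big\langle g_i^k+c\sum_{j\in\mathcal N_i}\lambda_{ij}^k+c\sum_{j\in\mathcal N_i^k}\big(2\theta_i^k-z_i^{k-1}-z_j^{k-1}\big),\ \theta_i^k-\vartheta\Big\rangle\le0.\tag{4}$$

In [6], the first vector in (4) is set to zero and the solution is treated as a point of $\Theta$. Condition (4) includes that case and also allows the constraint to be active.

A compromised worker has two values of its own, $\theta_i$ and $z_i$, which the pseudocode of [6] does not distinguish. We use $z_i$ in the updates, following [6, (13)–(14)]. We use $\theta_i$ in the test, which [6] describes as comparing a received parameter with the locally computed one. Examples 2 and 3 show that reversing either choice makes the theorem false even on a connected network.

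The threshold of [6] satisfies

$$U\ge\frac1{2\sqrt2}\left(\sigma_{\max}(L_+^0)R^2+\frac{4M^2R^2}{\sigma_{\min}(L_-^0)c^2}+4\right),\tag{5}$$

and we allow any such $U$.

## IV. Convergence Analysis

Define

$$\hat\theta_T=\frac1T\sum_{k=1}^T\theta^k,\qquad \kappa=\frac{\sigma_{\max}(L_+^T)}{\sigma_{\min}(L_-^T)},\qquad P=\frac c2\sum_{\{i,j\}\in\mathcal E^1}\|\theta_i^0+\theta_j^0-2\theta^*\|^2.$$

With $m$ samples per worker, [6, Theorem 3] asserts that

$$f(\hat\theta_T)-f(\theta^*)\le\frac1T\left(\|p^0-p\|_{G^1}^2+8c\kappa^2E^2U^2+\frac{\pi^2}{6}\frac{\sqrt n\,MR}{2\sqrt m}\right).\tag{6}$$

The first term is by definition $P+c\|r^0\|^2$, where $r^0$ depends only on the initial broadcasts and graph. In particular, it is at least $P$ and does not depend on $T$.

We first bound the objective gap by a sum involving the multipliers. We then bound that sum, first for the original algorithm and then for the repaired one.

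### A. Bound on the objective gap

We use (5) only through the two inequalities

$$2R\le U,\qquad nMR\le cE^2U^2.\tag{7}$$

To check them, put $y=MR/(c\sqrt E)$. By (1) and $\sigma_{\min}(L_-^0)\le\operatorname{tr}L_-^0=2E$, we have $U\ge(R^2+y^2+2)/\sqrt2\ge\max\{2R,2y,1\}$. Hence $nMR\le2cE^{3/2}y\le cE^2U^2$.

**Lemma 1.** *Let Assumptions 1–2 and (5) hold. Suppose that the sets $\mathcal E^k$ decrease, every edge of $\mathcal E^k$ satisfies (2), and (4) holds with multipliers satisfying $\lambda_{ji}^k=-\lambda_{ij}^k$. Then*

$$T\big(f(\hat\theta_T)-f(\theta^*)\big)\le P+3cE^2U^2+c\sum_{\{i,j\}\in\mathcal E}\sum_{k=1}^T\|\lambda_{ij}^k\|\,\|\theta_i^k-\theta_j^k\|.\tag{8}$$

*Proof.* Put $x_i^k=\theta_i^k-\theta^*$. By smoothness, each coordinate of $g_i^k-\nabla f_i(\theta_i^k)$ is at most $Mu_k/2$ in absolute value, so this vector has norm at most $M/(2k^2)$. Convexity and (4) with $\vartheta=\theta^*$ give

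$$f_i(\theta_i^k)-f_i(\theta^*)\le\frac{MR}{2k^2}-c\sum_{j\in\mathcal N_i}\langle\lambda_{ij}^k,x_i^k\rangle+c\sum_{j\in\mathcal N_i^k}\langle z_i^{k-1}+z_j^{k-1}-2\theta_i^k,\,x_i^k\rangle .$$

Sum over $i$ and over $1\le k\le T$. By Jensen's inequality, the left side is at least the left side of (8). The first terms on the right total at most $nMR$. The two multiplier terms of an edge combine into $-c\langle\lambda_{ij}^k,\theta_i^k-\theta_j^k\rangle$, which gives the last term of (8).

For the remaining terms, fix $\{i,j\}\in\mathcal E^1$ and let $\tau$ be the last $k\le T$ with $\{i,j\}\in\mathcal E^k$. Define the sequences

$$s=x_i+x_j,\qquad \eta=(z_i-\theta_j)+(z_j-\theta_i).$$

Then $\|s^k\|\le2R$ for $k\ge1$, and $|\eta|_\tau\le2U$ by (2). At iteration $k\le\tau$, the two ends of the edge contribute $c$ times

$$\begin{aligned}\langle s^{k-1}+\eta^{k-1},s^k\rangle-2\|x_i^k\|^2-2\|x_j^k\|^2&\le\langle s^{k-1},s^k\rangle-\|s^k\|^2+2R\|\eta^{k-1}\|\\&\le\tfrac12\|s^{k-1}\|^2-\tfrac12\|s^k\|^2+2R\|\eta^{k-1}\|.\end{aligned}$$

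The sum over $k\le\tau$ is at most $\frac12\|s^0\|^2+4RU$. All edges together therefore contribute at most $P+4cERU$. Finally, $nMR+4cERU\le3cE^2U^2$ by (7). ∎

### B. Convergence when the network stays connected

Along surviving edges, the test ties every parameter and every broadcast to an honest worker. This controls both factors in the last term of (8).

**Theorem 1.** *Let Assumptions 1–2 and (5) hold, and let all workers follow (2)–(4). If at least one worker is honest and $\mathcal E^T$ connects all $n$ workers, then for arbitrary broadcasts of the compromised workers,*

$$f(\hat\theta_T)-f(\theta^*)\le\frac{P+8c\kappa E^2U^2}{T}.$$

*In particular, (6) holds.*

*Proof.* Fix an honest worker $h$. Let $\ell_i$ be the distance from $h$ to $i$ in $\mathcal E^T$, let $\ell=\max_i\ell_i\ge1$, and put

$$\rho_i=\max\{|\theta_i-\theta_h|_T,\ |z_i-\theta_h|_T\}.$$

We have $\rho_h=0$, and (2) gives $\rho_j\le\rho_i+U$ whenever $\{i,j\}\in\mathcal E^T$. Hence $\rho_i\le\ell U$ for all $i$. For every edge of $\mathcal E$, deleted or not, it follows that

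$$\max_{k\le T}\|\lambda_{ij}^k\|\le|z_i-z_j|_T\le2\ell U,\qquad \sum_{k=1}^T\|\theta_i^k-\theta_j^k\|\le|\theta_i-\theta_j|_T+R\le\tfrac52\ell U.\tag{9}$$

The last term of (8) is thus at most $5c\ell^2EU^2$.

To bound $\ell$, we use the standard distance test vector. Let $w$ be $(\ell_i)_i$ minus its mean. Two of its entries differ by $\ell$, so $\|w\|^2\ge\ell^2/2$. Entries adjacent in $\mathcal E^T$ differ by at most $1$, so $\langle w,L_-^Tw\rangle\le E$. By connectedness, $w$ is orthogonal to the kernel of $L_-^T$. Therefore

$$\ell^2\le\frac{2E}{\sigma_{\min}(L_-^T)}\le\kappa E,$$

where the last step uses (1). Also $\kappa\ge1$ by (1), so the right side of (8) is at most $P+8c\kappa E^2U^2$. ∎

The bound has $\kappa$ in place of $\kappa^2$, and the last term of (6) is not needed. The second estimate in (9) holds for any two workers, so their averaged parameters also agree to within $5\ell U/(2T)$.

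### C. A repair for networks that split

If a deleted edge joins two different components, its multiplier stays in (4), while nothing forces its ends to agree. The last term of (8) can then grow linearly in $T$. We make two changes to the algorithm.

1. When $\{i,j\}\notin\mathcal E^k$, set $\lambda_{ij}^k=0$ instead of keeping its old value.
2. For $\{i,j\}$ to belong to $\mathcal E^k$, require $|z_i-z_j|_k\le U$ in addition to (2).

The second change affects only edges between two compromised workers. On any other edge it repeats one of the tests in (2).

**Theorem 2.** *Let Assumptions 1–2 and (5) hold, and let all workers follow (2)–(4) with these two changes. For every set of compromised workers, arbitrary broadcasts by them, and every $T\ge1$,*

$$f(\hat\theta_T)-f(\theta^*)\le\frac{P+7cE^2U^2}{T}.$$

*In particular, (6) holds whenever $\kappa$ is defined, that is, whenever $\mathcal E^T\neq\emptyset$.*

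*Proof.* Lemma 1 still applies, and edges outside $\mathcal E^1$ have zero multipliers. Fix $\{i,j\}\in\mathcal E^1$, and let $\tau$ be the last $k\le T$ with $\{i,j\}\in\mathcal E^k$. Then $\|\lambda_{ij}^k\|\le U$ for $k\le\tau$, and $\lambda_{ij}^k=0$ for $\tau<k\le T$. Moreover,

$$\sum_{k=1}^\tau\|\theta_i^k-\theta_j^k\|\le|\theta_i-z_j|_\tau+|z_j-z_i|_\tau+|z_i-\theta_j|_\tau+R\le4U.$$

The last term of (8) is therefore at most $4cEU^2\le 4cE^2U^2$. ∎

The proof also shows that the averages at the ends of a surviving edge agree to within $4U/T$. Like (6), Theorem 2 bounds the sum over the whole network. It asserts neither agreement between different components nor a separate bound for each one.

## V. Counterexamples

In all three examples, $d=c=1$, $\Theta=[-2,2]$, and the loss is $\theta^2/2$ for every data point. Assumptions 1–5 of [6] then hold with certainty, $\theta^*=0$, and the finite differences are exact. By (7), $U\ge8$. All iterates below lie in the interior of $\Theta$, so (4) is an equation. We write $S^k=\theta_1^k+\theta_2^k$ and $D^k=\theta_1^k-\theta_2^k$.

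### A. Failure after a split

**Example 1.** Take the path $1-2-3$, with only worker 3 compromised. It broadcasts $z_3^0=1$, which passes the test. This gives $\lambda_{23}^1=-1$ and $\theta^1=(0,\frac25,0)$. It then broadcasts $z_3^1=U+1$, so the edge $\{2,3\}$ is deleted and $\lambda_{23}^k=-1$ for all later $k$.

For $k\ge2$ we get $\theta_3^k=-1$ and, as long as $\{1,2\}$ survives,

$$3\theta_1^k=S^{k-1}-\lambda_{12}^k,\qquad3\theta_2^k=S^{k-1}+\lambda_{12}^k+1.$$

Subtracting gives $3D^k=-1-2\lambda_{12}^k$. Since $\lambda_{12}^2=D^1=-\frac25$ and $\lambda_{12}^{k+1}=\lambda_{12}^k+D^k$, we obtain $D^2=-\frac1{15}$ and $D^{k+1}=D^k/3$ for $k\ge2$. Thus $\sum_k|D^k|=\frac12<U$, and $\{1,2\}$ is never deleted.

Adding gives $3S^k=2S^{k-1}+1$, so $S^k\to1$. Consequently

$$\hat\theta_T\to\left(\tfrac12,\tfrac12,-1\right),\qquad f(\hat\theta_T)-f(\theta^*)\to\tfrac34 .$$

However, $\kappa=1$ for all $T\ge2$, so the right side of (6) tends to zero. This disproves [6, Theorem 3].

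The gap on the honest component $\{1,2\}$ tends to $\frac14$, which also disproves the componentwise $\mathcal O(1/T)$ bound of [6, Theorem 2]. The honest iterates do not depend on whether worker 3 uses $\theta_3$ or $z_3$ in its own computations, so the failure does not depend on the conventions of Section III.

### B. Failure under other conventions

The next two examples use a single edge $\{1,2\}$, with worker 2 compromised. The edge is never deleted, so the right side of (6) again tends to zero.

**Example 2.** Suppose that worker 2 uses $z_2$ instead of $\theta_2$ in its test, or skips the test. It broadcasts $z_2^0=1$ and then $z_2^k=\theta_1^k$ for $k\ge1$. Every statistic in use stays equal to $1$, and $\lambda_{12}^k=-1$ for all $k\ge1$. Hence $\theta_1^1=\frac23$ and $3\theta_1^k=2\theta_1^{k-1}+1$ for $k\ge2$. The honest worker converges to $1$, and (6) fails. The same attack defeats the repaired algorithm if worker 2 omits its test in (2).

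**Example 3.** Suppose that worker 2 uses $\theta_2$ instead of $z_2$ in its own updates (3) and (4). It broadcasts $z_2^0=1$ and is truthful afterwards. Then $\theta^1=(\frac23,0)$, and for $k\ge2$,

$$3S^k=2S^{k-1}+1,\qquad 3D^k=1-2\sum_{t=1}^{k-1}D^t.$$

So $D^2=-\frac19$ and $D^{k+1}=D^k/3$ for $k\ge2$. With either form of the test, every statistic is at most $1+\frac56<U$. Both workers converge to $\frac12$, and (6) fails.

## VI. Conclusion

We have reduced the analysis of ZOAR-ADMM to one telescoping sum per edge and the triangle inequality. This proves the bound of Cao and Lai when the surviving network is connected and contains an honest worker. The bound can fail after a split, and two local changes restore it. These guarantees cover corrupted broadcasts. They do not extend to attackers that also control a worker's update or test.
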